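# Sharp Neuron Counts for the Real-Time Approximation of Driven State-Space Trajectories by Dynamic Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Jin, Nikiforuk, and Gupta proved that a single-layer tanh recurrent network with a linear output can approximate the trajectories of a driven nonlinear system on a finite interval. They left the number of neurons undetermined. This note determines its exponents jointly in the accuracy $\epsilon$ and the horizon $I$. For systems with $n$ states, $m$ inputs, smoothness $r\ge1$, and Lipschitz constant $L>1$, and networks with polynomially bounded weights and affine initialization, the number is
$$(L^I/\epsilon)^{(n+m)/2r}+\epsilon^{-(n+m)/r},$$
up to a logarithm and an arbitrarily small power of $\epsilon$. The first term is the square root of the classical bound. For single-input systems, a nonlinear initialization removes the second term. The networks make one update per sample and have no output delay.

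## I. INTRODUCTION

Dynamic recurrent neural networks (DRNNs) are used in identification and control as models that run alongside a plant. The justification is an approximation theorem, proved in discrete time by Jin, Nikiforuk, and Gupta [1, Theorem 1]; see also Funahashi and Nakamura [2] and Sontag [3]. As remarked in [1], that theorem does not say how many neurons are needed. Put $d=n+m$ and $\Lambda=L^I/\epsilon$. Inserting Mhaskar's rate for feedforward networks [4] into the proof gives $O(\Lambda^{d/r})$ neurons.

Later quantitative work has mostly treated other settings. Nakayama and Yoneda [5] constructed networks for autonomous systems with one neuron per grid cell. Grigoryeva and Ortega [6], Hanson and Raginsky [7], and Pan, Hutter, and Bölcskei [8] assumed stability or fading memory. Jiao, Wang, and Yan [9] obtained nearly optimal rates for deep recurrent networks at a fixed sequence length, leaving shallow networks open. Abadie, Hutter, and Bölcskei [10] kept the size fixed and gained accuracy by running longer, which a real-time model cannot do.

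Two successive layers of $N$ neurons can consult a table with about $N^2$ entries. Horne and Hush [11] and Indyk [12] used this for finite automata, and Shen, Yang, and Zhang [13] used it for feedforward approximation. A DRNN, however, has only one nonlinear layer per sample and no decoder. Its inputs also range over a continuum, whereas the size of Indyk's construction grows linearly with the alphabet [14].

The objective of this note is to find how much of the square-root saving survives these restrictions. The whole cost of the horizon is shown to admit the saving. The cost of answering immediately is a separate term, independent of the horizon. The construction couples an accurate delayed model to a coarse immediate one, using the speculation principle of the carry-select adder [15]. The single-input case also uses the Reed–Muller batch codes of Ishai, Kushilevitz, Ostrovsky, and Sahai [16]. Section II gives the model, Section III the building blocks, and Section IV the upper and lower bounds. Section V states what remains open.

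## II. THE SYSTEMS AND THE NETWORKS

Throughout, $|\cdot|$ is the maximum norm, $n,m\ge1$, and $d=n+m$. The system is
$$z(k+1)=f(z(k),u(k)),\qquad z(0)\in[-1,1]^n,\quad u(k)\in[-1,1]^m.\tag{1}$$
Fix $r\ge1$ and $R>0$. The class $\mathcal F$ consists of the maps $f:\mathbb R^d\to[-1,1]^n$ whose derivatives up to order $l=\lceil r\rceil-1$ are bounded by $R$, those of order $l$ being Hölder continuous with exponent $r-l$ and constant $R$. These maps have a common Lipschitz constant $L_0\ge1$. The subclass $\mathcal F_L$ consists of those that are $L$-Lipschitz in $z$.

The network is that of [1]:
$$x(k+1)=-\alpha x(k)+A\sigma(x(k)+Bu(k)),\qquad y(k)=Cx(k),\tag{2}$$
where $x\in\mathbb R^N$, $\sigma=\tanh$, and $\alpha\in[-1,1]$ is prescribed. The input enters inside $\sigma$, as in the decomposed state equation of [1, Section IV].

The network *tracks* (1) if for each $z(0)$ there is an $x(0)$ such that $|y(k)-z(k)|<\epsilon$ for all inputs and all $0\le k\le I$. The initialization is *affine* if $x(0)$ is an affine function of $z(0)$, as in the proof in [1]. It is *free* if no such condition is imposed, as in the statement in [1].

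A *$\delta$-trajectory* is a sequence satisfying
$$|\hat z(0)-z(0)|\le\delta,\qquad |\hat z(k+1)-f(\hat z(k),u(k))|\le\delta.$$
The system has *gain* $G\ge1$ on the horizon $I\le\infty$ if every $\delta$-trajectory with $\delta\le1$ satisfies $|\hat z(k)-z(k)|\le G\delta$ for $k\le I$. For $f\in\mathcal F_L$ one may take $G=1+L+\dots+L^I$.

Implied constants may depend on $n,m,r,R,L$ and on fixed auxiliary exponents such as $\tau$, but not on $\epsilon$, $I$, or $G$.

## III. EMBEDDING TABLE-READING CIRCUITS INTO THE DRNNs

In this section $\Lambda$ is a large parameter, and *polynomial* means at most $\Lambda^{O(1)}$ in magnitude.

A *circuit* has a vector of registers $q(k)$. A *signal* at time $k$ is an affine function of $(q(k),u(k))$. A *product gate* is a product of boundedly many signals. A *ramp gate* is such a product multiplied by $\ell_+=\max(\ell,0)$ for one further signal $\ell$. The update is $q(k+1)=\Gamma(q(k),u(k))$, where each component of $\Gamma$ is a linear combination of gates. Sizes, coefficients, and initial values are polynomial. Delaying a signal by one step costs one gate and one register.

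An *$\eta$-run* is a sequence in which each update holds up to an error $\eta$.

**Lemma 1:** Let a circuit have $N_0$ registers, $N_1$ product gates, and $N_2$ ramp gates. Let $1/\eta$ be polynomial, and suppose that all $\eta$-runs from the admissible initial values obey a common polynomial bound. Then there is a DRNN with polynomial weights and
$$N=O(N_0+N_1+N_2\log^2\Lambda)$$
whose first $N_0$ states form an $\eta$-run. Its initial state is affine in $q(0)$.

*Proof:* We first approximate each gate, on a polynomial range and to inverse-polynomial accuracy, by one tanh layer. By scaling, the range may be taken to be $[-1,1]$.

Choose $\theta$ with $\sigma^{(j)}(\theta)\ne0$. As in [4], the $j$th difference quotient of $h\mapsto\sigma(\theta+ht)$ at zero equals $\sigma^{(j)}(\theta)t^j+O(h)$. By polarization, a product gate therefore costs $O(1)$ neurons.

Polarization also reduces a ramp gate to terms $x^jt_+$. The $j$th difference of $t_+^{j+1}/(j+1)!$ with step $hx$, divided by $h^j$, is $x^jt_++O(h)$. Since $2t_+^p=t^p+\operatorname{sgn}(t)t^p$, it remains to treat $\operatorname{sgn}(t)t^p$ for $p\ge1$. A change of variable gives
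$$\int_{\mathbb R}\sigma(te^s)^{p+1}e^{-ps}\,ds=c_p\operatorname{sgn}(t)t^p,\qquad c_p>0.$$
For $|t|\le1$, the integrand is analytic and $O(e^{-|\operatorname{Re}s|})$ in the strip $|\operatorname{Im}s|\le\pi/4$. For such integrands the trapezoidal rule with step $h$ has error $O(e^{-\pi^2/2h})$ [17, Theorem 5.1]. After truncation, $O(\log^2\Lambda)$ nodes suffice. Finally, $\sigma^{p+1}$ is a linear combination of $1,\sigma,\sigma',\dots,\sigma^{(p)}$, and difference quotients approximate these derivatives uniformly on $\mathbb R$. All weights used are polynomial.

Consequently, on the range of the runs, $\Gamma(q,u)+\alpha q$ is within $\eta$ of a layer $W_1\sigma(W_2q+W_3u+\theta)$ of the stated size. Following [1], take $x=(x_1,x_2,x_3)$ with $x(0)=(q(0),W_2q(0)+\theta,1)$ and updates
$$\begin{aligned}
x_1^+&=-\alpha x_1+W_1\sigma(x_2+W_3u),\\
x_2^+&=-\alpha x_2+W_2W_1\sigma(x_2+W_3u)+(1+\alpha)\theta\,\sigma(x_3)/\sigma(1),\\
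x_3^+&=-\alpha x_3+(1+\alpha)\sigma(x_3)/\sigma(1).
\end{aligned}$$
These have the form (2) and preserve $x_2=W_2x_1+\theta$ and $x_3=1$. By induction, $x_1$ is an $\eta$-run. $\square$

In an $\eta$-run, a signal computed in boundedly many steps from polynomial data is polynomial and differs from its exact value by $\Lambda^{O(1)}\eta$. Our circuits will not depend on $\eta$, which is chosen last. Such errors are therefore called *negligible*. Only feedback loops need a separate error analysis.

We use Jackson's theorem in the following form: a periodic function with Hölder norm $R'$ of order $s$ is within $O(R'M^{-s})$ of a trigonometric polynomial of degree $M$. A smooth cutoff makes it applicable on any fixed cube.

**Lemma 2:** Fix a dimension $d$ and exponents $\tau,\kappa>0$. Let $M\ge2$ and $1\le M_i=O(M)$.

i) There is a family of $O(M^\tau M_1\cdots M_d)$ gates in $x$ whose span approximates every $\cos(\nu\cdot x+\phi)$ with $|\nu_i|\le M_i$ to within $O(M^{-\kappa})$ on $[-1,1]^d$. All coefficients are $M^{O(1)}$.

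ii) A family of $O(M^\tau M_0^d)$ gates does the same for all functions satisfying $|\partial^a\varphi|\le c_aM_0^{a_1+\dots+a_d}$ for every multi-index $a$, with fixed constants $c_a$.

*Proof:* Put $h=M^{-\tau/d}$. For $\nu\ne0$, choose $i$ with $|\nu_i|$ maximal, and let $s$ be the least of $1,2,4,\dots$ with $s\ge|\nu_i|$. Write $\nu=t\theta'$ with $\theta'_i=s$. Then $|t|\le1$, $s\le2M_i$, and $|\theta'_j|\le\min(s,2M_j)$. Round the coordinates $j\ne i$ toward zero to multiples of $h$, obtaining $\theta$. Thus $\nu=t\theta+\mu$ with $|\mu|\le h$.

Replace $e^{\mathrm i\mu\cdot x}$ by its Taylor polynomial of degree $J$. Replace $e^{\mathrm it\theta\cdot x}$ by a continuous piecewise polynomial interpolant of degree $J$ in $\theta\cdot x\in[-ds,ds]$, with $O(s/h)$ equally spaced knots at most $h$ apart. Both errors are $O(h^{J+1})$, which suffices for a large fixed $J$.

The product is a combination of gates $x^a$ and $x^a(\theta\cdot x-t_0)_+^l$, where $t_0$ is a knot and $1\le l\le J$. Its coefficients are $M^{O(1)}$. The total number of gates is
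$$\sum_i\sum_{s\le2M_i}O(s/h)\prod_{j\ne i}O(M_j/h)=O(h^{-d}M_1\cdots M_d),$$
where $s$ runs over powers of two. This proves i).

For ii), apply Jackson's theorem with degree of order $M_0M^{\tau'}$ and a sufficiently high order of smoothness. Then apply i), with smaller exponents and $M^{1+\tau'}$ in place of $M$, to each term. $\square$

The next lemma combines batch codes [16] over several prime fields. It gives a large modulus while keeping the decoding sums short.

**Lemma 3:** Fix $\tau>0$, and let $\mathcal B\subset\mathbb Z^n$ consist of at most $D$ points of norm at most $D$. There exist

- an integer $P$ with $10D\le P=O(D^{1+\tau})$,
- a set $\Omega$ of $O(D^{1+\tau})$ positions and an integer $s=O(D^\tau)$,
- a linear map $\beta:\mathbb R^\Omega\to\mathbb R^n$ with entries at most $D$ in magnitude, and
- for each table $T:\mathcal B\to\mathbb Z$, a vector $\hat T\in\{0,\dots,P-1\}^\Omega$,

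with the following property. Say that $S\subset\Omega$ *represents* $b$ if it has at most $s$ elements and
$$\beta(1_S)=b,\qquad \langle\hat T,1_S\rangle\equiv T(b)\pmod P\quad\text{for every }T.$$
Then every list of at most $D$ points of $\mathcal B$, repetitions allowed, has pairwise disjoint representing sets.

*Proof:* Fix an integer $e\ge3$ with $2/(e-2)\le\tau$, and put $p_0=\lceil2eD^{1/(e-2)}\rceil$. Choose $e$ distinct primes in $[p_0,2^ep_0]$, and let $P$ be their product.

For each such prime $p$, identify $\mathcal B$ with a subset of $\{0,\dots,\lfloor p/e\rfloor-1\}^e\subset\mathbb F_p^e$. Tensor interpolation extends $T\bmod p$ to a polynomial $T_p$ of total degree at most $p-2$. Its sum over any line is zero. Hence $T_p(b)$ is the sum of $-T_p$ over any line through $b$ with $b$ removed.

Choose these punctured lines successively for the list. Earlier choices occupy fewer than $Dp$ points. Each occupied point other than $b$ excludes one line through $b$, and there are at least $p^{e-1}>Dp$ such lines. The punctured lines can therefore be chosen disjoint.

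Let $\Omega$ contain the disjoint union of the spaces $\mathbb F_p^e$. At $x\in\mathbb F_p^e$, let $\hat T$ be congruent to $-T_p(x)$ modulo $p$ and to zero modulo the other primes. The union of the $e$ punctured lines chosen for $b$ then gives $T(b)$ modulo $P$.

Finally, give each index of the list its own additional positions, labeled by the vectors $\pm2^j\mathbf e_i$ with $1\le2^j\le D$. Put $\hat T=0$ there, and let $\beta$ sum the labels. Adding to each set the positions for the signed binary expansion of $b$ gives $\beta(1_S)=b$. $\square$

To read tables continuously we use the familiar device of shifted grids. Put
$$\triangle(t)=(1-|t|)_+,\qquad \Pi(t)=\min\{1,(3-|t|)_+\}.$$
Both are combinations of at most four ramps. Fix an integer $Q\ge5$. For a *channel* $\chi\in(\mathbb Z/Q)^d$, define
$$\lambda_\chi(X)=\prod_{i=1}^d\ \sum_{j\equiv\chi_i}\triangle(X_i-j).$$
These weights are nonnegative and sum to one. Call $\chi$ *active* if $\lambda_\chi(X)>0$. In that case exactly one lattice point $v_\chi\equiv\chi$ has $|X-v_\chi|<1$, and all others in its class are at distance greater than four. Thus, for every table $T$,
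$$\sum_{v\equiv\chi}T(v)\prod_i\Pi(X_i-v_i)=T(v_\chi).\tag{3}$$
In circuits, these sums are restricted to lattice points at distance less than one from the range of $X$.

The first evaluator is accurate, but needs an approximate argument four steps in advance.

**Lemma 4:** Let $f\in\mathcal F$, let $H$ be large and polynomial, and put $K_z=H^{1/2-1/4n}$. There is a circuit without feedback that reads $(y,u)$ at time $k$, reads $\hat z$ at time $k+4$, and holds $f(\hat z,u)+O(H^{-r})$ at time $k+5$, provided that
$$|y|\le2,\qquad |u|\le1,\qquad |\hat z-y|\le1/K_z.$$
It accepts new data at every step. It has $O(H^{d/2})$ registers and product gates, and $O(H^{d/2-1/8})$ ramp gates.

*Proof:* Put $K_u=H^{1/2+1/4m}$ and $X=(K_zy,K_uu)$. There are $O(K_z^nK_u^m)=O(H^{d/2})$ relevant lattice points $v=(v',v'')$. For $v=v_\chi$ in an active channel, the variables
$$\zeta=H(\hat z-v'/K_z),\qquad \xi=H(u-v''/K_u)$$
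satisfy $|\zeta|\le2H/K_z$ and $|\xi|\le H/K_u$.

Glue the Taylor polynomials of $f$ at the integer points of these coordinates with a smooth tensor-product partition of unity. This gives
$$f(\hat z,u)=\sum_{i,j}c_{ij}(v)\Phi_i(\zeta)\Xi_j(\xi)+O(H^{-r}).\tag{4}$$
The coefficients are bounded. The functions $\Phi_i,\Xi_j$ are independent of $v$ and have bounded derivatives of every order. Their numbers are $O(H^{n/2+1/4})$ and $O(H^{m/2-1/4})$, respectively.

After rescaling the two boxes, Lemma 2 ii) realizes each family, to any fixed inverse power of $H$, with $O(H^{d/2-1/8})$ gates. The schedule is as follows, with signals delayed as needed.

1. At time $k$, compute all $\triangle(X_i-j)$ and $\Pi(X_i-j)$. This takes $O(H^{3/4})$ ramps.
2. At time $k+1$, compute the products in (3). In each active channel, $v_\chi$ and every $c_{ij}(v_\chi)$ are then signals.
3. At time $k+2$, compute the $\Xi_j(\xi)$ in each channel.
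4. At time $k+3$, compute $c_i^\chi=\sum_jc_{ij}(v_\chi)\Xi_j(\xi)$, using $O(H^{d/2})$ product gates.
5. At time $k+4$, compute $\sum_\chi\lambda_\chi\sum_ic_i^\chi\Phi_i(\zeta)$.

In the last step, collect the coefficient of each gate of Lemma 2. It is linear in the $c_i^\chi$, so it is a single signal. That signal and the $d$ factors of $\lambda_\chi$ are absorbed into the gate. Inactive channels have weight zero, and (4) gives the result. $\square$

The second evaluator answers immediately. Define
$$\gamma=\begin{cases}
d,&\text{(a) affine initialization},\\
d^2/(2n+m),&\text{(b) free initialization},\ m\ge2,\\
d/2,&\text{(c) free initialization},\ m=1.
\end{cases}\tag{5}$$

**Lemma 5:** Fix $\tau,E_1>0$. Let $f\in\mathcal F$, and let $\rho$ be sufficiently small with $1/\rho$ polynomial. Consider a circuit with registers $y$, where $y(0)=z(0)$, and a vector signal $p$. One can add $O(\rho^{-\gamma/r-\tau})$ gates and registers so that a fixed linear combination $\mathrm{Ev}_k(p)$ of gates at time $k$ satisfies
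$$|\mathrm{Ev}_k(p)-f(p(k),u(k))|\le\rho$$
whenever $|p(k)-y(k)|\le E_1\rho$ and
$$|y(j)|\le2,\qquad |y(j)-f(y(j-1),u(j-1))|\le E_1\rho\quad(1\le j\le k).\tag{6}$$
This holds in every $\eta$-run, for a suitable inverse-polynomial $\eta$. In case (a), no registers are added. In the other cases, their initial values depend on $z(0)$, and any added feedback registers remain bounded.

*Proof:* We allow losses $M^{O(\tau)}$ and decrease $\tau$ at the end. Choose $M\asymp\rho^{-1/r}$ so that a trigonometric polynomial of degree $M$ approximates $f$ within $\rho/4$ on $[-3,3]^d$. Lemma 2 i) now proves case (a).

*Addresses.* Put $K=\lceil M^{d/(d+n)}\rceil$ in case (b) and $K=\lceil M^{d/2n-\tau}\rceil$ in case (c). Since $K=o(M)$ and $r\ge1$, we may assume $E_1\rho\le1/K$. Set
$$Q_0=\lceil L_0\rceil+2,\qquad Q=2Q_0+3,\qquad w(k)=(y(k),u(k)).$$
For $v\in\mathbb Z^d$ with $|v|\le2K$, let $b(v)=\lfloor Kf(v/K)\rfloor$, componentwise.

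At time $k\ge1$, use the weights $\lambda_\chi(Kw(k-1))$, whose factors were stored in the preceding step at a cost of $O(K)$ ramps. Give an active channel the *address* $b=b(v_\chi)$. By (6),
$$|Ky(k)-b|\le Q_0.\tag{7}$$
At time zero, initialize one channel with weight one and address $\lfloor Kz(0)\rfloor$, and the others with weight zero.

In an active channel, $\zeta=(Kp-b)/(Q_0+1)$ lies in $[-1,1]^n$. In the variables $(\zeta,u)$, the trigonometric polynomial has frequencies $O(M/K)$ and $O(M)$. Lemma 2 i) gives
$$\Big|f(p,u)-\sum_jc_j(b)g_j(\zeta,u)\Big|\le\rho/2,\tag{8}$$
with $O(M^{d+\tau}/K^n)$ gates $g_j$ whose form is independent of $b$, and with $|c_j(b)|\le M^{O(1)}$. It suffices to evaluate this sum in each active channel and absorb the channel weights into the gates.

*Case (b).* Replace $\Pi$ in (3) by a smooth function with the same plateau and support. By Lemma 2 ii), $O(M^\tau K^d)$ gates at time $k-1$ approximate all the products in (3) to any fixed inverse power of $M$. Thus $b$ and the $c_j(b)$ can be stored for time $k$ accurately enough to change the sum in (8) by at most $\rho/4$. At time zero they are initialized directly. Both $K^d$ and $M^d/K^n$ are $O(M^\gamma)$.

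*Case (c).* Apply Lemma 3 with $\mathcal B=\{-K,\dots,K\}^n$ and $D=(4K+1)^n$. For each $v'\in\mathbb Z^n$ with $|v'|\le2K$, choose pairwise disjoint sets $S(v',t)$, $|t|\le2K$, representing the addresses $b(v',t)$.

Give each channel registers $a^\chi\in\mathbb R^\Omega$. We maintain the following invariant: *in each active channel, $a^\chi(k)$ is within $O(\eta)$ of the indicator of a set representing its address.* The initialization ensures this at time zero.

Consider a channel $\psi=(\psi',\psi'')$ of the next step. For $b\in\mathcal B$, let $v'(b)$ be the unique point congruent to $\psi'$ within distance $Q_0+1$ of $b$. Its norm is at most $2K$ for large $K$. For $i\in\Omega$, define
$$T_{i\psi}(b)=\begin{cases}t,&\text{if }i\in S(v'(b),t)\text{ for some }t\equiv\psi''\pmod Q,\\4K,&\text{otherwise.}\end{cases}$$
Disjointness makes this well defined. Put $\Psi(x)=\sum_{l=0}^s\Pi(x+lP)$, which takes values in $[0,1]$, and use the update
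$$a_i^\psi(k+1)=\sum_\chi\lambda_\chi\,\Psi\big(Ku(k)-\langle\hat T_{i\psi},a^\chi(k)\rangle\big).\tag{9}$$
These registers are bounded in all channels.

Suppose that $\psi$ is active at $Kw(k)$, with lattice point $(v^*,t^*)$. Let $\chi$ be any currently active channel, with address $b$. By (7), $v'(b)=v^*$. For small $\eta$, the inner product in (9) is within one of $T_{i\psi}(b)+lP$ for some $0\le l\le s$. Since $P\ge10K$, only this $l$ can contribute to $\Psi$.

Now $|Ku(k)-t^*|<1$, while every other possible table value is at distance greater than four from $Ku(k)$. Hence the value of $\Psi$ is *exactly* one if $i\in S(v^*,t^*)$ and zero otherwise. All active channels give this same value. The only remaining errors are those of the stored weights and of the present update. They are $O(\eta)$ independently of $k$, so the invariant is preserved.

It remains to evaluate (8). The address is the signal $\beta(a^\chi)$, up to a negligible error. Round the components of $c_j(b)$ to $O(\log M)$ signed binary digits, changing the sum by at most $\rho/4$. Each resulting term is a product of signals times $T(b)\ell_+$, where $T$ takes values in $\{0,1\}$. By scaling, $|\ell|\le1$; for a product gate take $\ell=1$. If $S$ represents $b$, then
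$$T(b)\ell_+=\sum_{l=0}^s\triangle\big(\ell+\langle\hat T,1_S\rangle-lP-2\big).$$
Indeed, the right side equals $\triangle(\ell+T(b)-2)$. Decoding and evaluation thus take place in the same layer.

The total size is $M^{O(\tau)}O(K^n+M^d/K^n)=O(M^{d/2+O(\tau)})$. $\square$

## IV. THE NUMBER OF NEURONS NEEDED TO APPROXIMATE THE TRAJECTORIES

The two evaluators will now be coupled so that each supplies the hypothesis of the other.

**Theorem 1:** Let $f\in\mathcal F$ have gain $G$ on a horizon $I\le\infty$. Let $0<\epsilon\le1/2$, $\tau>0$, and $\Lambda=G/\epsilon$. In each case of (5), and for every $\alpha\in[-1,1]$, system (1) is tracked by a DRNN (2) with
$$N=O\big(\Lambda^{d/2r}+\epsilon^{-\gamma/r-\tau}\big).\tag{10}$$
Its weights and initial states are bounded by $\Lambda^{O(1)}$.

*Proof:* Decreasing $\epsilon$ by a constant factor, assume that it is sufficiently small. Put $E=\lceil20L_0^6\rceil$ and $\delta=\epsilon/(3EG)$. Choose $H\asymp\delta^{-1/r}$ so that the error in Lemma 4 is at most $\delta/2$, and put
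$$\rho=E^{-1}\min\{\epsilon/3,\,1/K_z\}.$$
Since $\delta=O(1/H)$, we have $\delta\le\rho$. Lemma 5 will be used with $E_1=E^2$.

*The circuit.* The output registers are $y$, with $y(0)=z(0)$. A second group of registers holds $z(0)$ until time four and thereafter receives the output of Lemma 4. Denote its content at time $k+4$ by $\hat z(k)$. Lemma 4 computes $\hat z(k+1)$ from $y(k)$, $u(k)$, and $\hat z(k)$.

The accurate value $\hat z(k)$ arrives too late to correct $y(k)$. The circuit therefore advances all possible corrections in parallel. For $\nu\in\mathbb Z^n$ with $|\nu|\le E$, set
$$p_{\nu,0}(k)=y(k)+\rho\nu,\qquad p_{\nu,l+1}(k+1)=\mathrm{Ev}_k(p_{\nu,l})\quad(0\le l\le4).$$
At time $k+4$, compute and store the factors of
$$\mu_\nu(k)=\prod_{i=1}^n\triangle\Big(\frac{\hat z_i(k)-y_i(k)}\rho-\nu_i\Big).$$
The output update is
$$y(k+1)=\begin{cases}\mathrm{Ev}_k(p_{0,k}),&k\le4,\\[2pt] \sum_\nu\mu_\nu(k-5)\,\mathrm{Ev}_k(p_{\nu,5}),&k\ge5.\end{cases}\tag{11}$$
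This uses boundedly many evaluators. A finite shift register supplies the indicators of the starting times. These indicators and the factors of $\mu_\nu$ are absorbed into the gates. Registers not otherwise specified start at zero, so the initialization is affine in case (a).

*The error.* We show that, in every $\eta$-run, $\hat z$ is a $\delta$-trajectory and
$$|y(k)-\hat z(k)|\le E\rho.\tag{12}$$
At $k=0$ the errors are negligible. Suppose that both assertions hold through index $k$. Then $|y(j)|\le1+\delta+E\rho\le2$ for $j\le k$. Since $E\rho\le1/K_z$, Lemma 4 gives
$$|\hat z(k+1)-f(\hat z(k),u(k))|\le\delta.$$
Also (6) holds, because its second expression is at most $(E+1+L_0E)\rho\le E_1\rho$.

Follow a candidate started at $k_0=\max(k-5,0)$. Let $e_l$ be its distance from $\hat z(k_0+l)$ after $l$ evaluations. Then $e_0\le2E\rho$. Whenever Lemma 5 applies, $e_{l+1}\le L_0e_l+3\rho$, and hence
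$$e_l\le L_0^6(e_0+18\rho)\qquad(l\le6).\tag{13}$$
By (12) and (13), at times up to $k$ the candidate is within $[L_0^6(2E+18)+E]\rho\le E_1\rho$ of $y$. Lemma 5 therefore applies at each successive step.

For $k\ge5$, the weights $\mu_\nu(k_0)$ sum to one by (12), and a positive weight implies $e_0<\rho$. For $k\le4$, the candidate used in (11) has $e_0\le\delta\le\rho$. In both cases (13) bounds $|y(k+1)-\hat z(k+1)|$ by $19L_0^6\rho$ plus a negligible error. This completes the induction. For $k\le I$,
$$|y(k)-z(k)|\le E\rho+G\delta<\epsilon.$$

*The size.* Every feedback loop passes through $y$, $\hat z$, or the registers (9), all of which are bounded. Every other register is computed in boundedly many steps from these, the inputs, and the initial values. Thus Lemma 1 applies and gives
$$N=O\big(H^{d/2}+(H^{d/2-1/8}+\rho^{-\gamma/r-\tau})\log^2\Lambda\big).$$
Since $K_z\ge H^{1/4}$, we have $\log\Lambda=O(\log(1/\rho))$. Moreover,
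$$\rho^{-\gamma/r-2\tau}=O(\epsilon^{-\gamma/r-2\tau}+K_z^{d+2\tau}),$$
and $K_z^{d+2\tau}\le H^{d/2}$ for $\tau\le1/4$. Renaming $\tau$ proves (10). $\square$

The next theorem shows that both terms in (10) reflect real obstructions.

**Theorem 2:** Let $L>1$, let $R$ be sufficiently large in terms of $n,m,r,L$, and let $\epsilon$ be sufficiently small. Let $n+1\le I<\infty$ and $\Lambda=L^I/\epsilon$. Suppose that every $f\in\mathcal F_L$ is tracked by a DRNN with at most $N$ neurons. Then, for a constant $c>0$:

i) With no restriction on the weights, $N\ge c\epsilon^{-m/r}/\log(1/\epsilon)$. For affine initialization, $m$ may be replaced by $d$.

ii) If the weights and initial states are bounded by $W\ge1$, then, even for free initialization,
$$N^2I\log(W\Lambda)\ge c\Lambda^{d/r}.$$

*Proof:* We use bumps $a\varphi((w-w_j)/h)$, where $\varphi$ is smooth, is supported in $[-1,1]^d$, and satisfies $0\le\varphi\le\varphi(0)=1$. Take $h=c_1a^{1/r}$ with $c_1$ large. For small $a$, every sum of such bumps with disjoint supports has bounded Hölder norm and Lipschitz constant at most one.

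For i), use the corresponding bumps in $u$ alone, with height $3\epsilon$ and centers at $D\asymp\epsilon^{-m/r}$ lattice points. Let $f_1$ be the sum of any subset of them, and let the other components vanish. For fixed $z(0)$,
$$y(1)=-\alpha Cx(0)+CA\sigma(x(0)+Bu(0))$$
is a one-hidden-layer network with $O(N)$ parameters. The tests $y_1(1)>3\epsilon/2$ must shatter the $D$ centers.

A one-hidden-layer sigmoid network with $p$ parameters and integer inputs of magnitude at most $D$ has VC dimension $O(p\log(pD))$ [18]. Rescaling the lattice gives the first assertion. For affine initialization, $y(1)$ is such a network in $(z(0),u(0))$, so bumps in all $d$ variables may be used.

For ii), we let the input steer the system from $z(0)=0$. Put $b_0=1/(4L)$. Choose a smooth $g$ with bounded derivatives such that $g(t)=t$ for $|t|\le b_0$, $|g|\le2b_0$, and $|g'|\le1$. Choose smooth functions $\omega_-,\omega_0$ with values in $[0,1]$, supported in $[-2,-1/4]$ and $[-1/4,1/4]$, respectively, with $\omega_-=1$ on $[-1,-1/2]$ and $\omega_0(0)=1$. Define
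$$f(z,u)=\omega_-(u_1)\big(g(u_1+\tfrac34),g(z_1),\dots,g(z_{n-1})\big)+\big[L\omega_0(u_1)g(z_1)+T(z,u)\big]\mathbf e_1.\tag{14}$$
Here $T$ is the sum of any subset of $D\asymp\Lambda^{d/r}$ disjoint bumps of height $a=3\epsilon L^{-(I-n-1)}$, supported in
$$[-b_0,b_0]^n\times[\tfrac12,1]\times[-1,1]^{m-1}.$$
For each $u$, at most one of the three terms in (14) is nonzero. Hence $f\in\mathcal F_L$.

Given a bump center $(z_j,u_j)$, use $n$ inputs with $u_1\in[-1,-1/2]$ to reach $z_j$. Then apply $u_j$, followed by zeros. This input sequence does not depend on $T$. It gives $z_1(I)=3\epsilon$ if bump $j$ is present, and $z_1(I)=0$ otherwise. The tracking networks thus have $2^D$ responses at mutual uniform distances greater than $\epsilon$.

These responses are determined by the $O(N^2)$ entries of $A,B,C,x(0)$. Since $|\alpha|\le1$, we have $|x(k)|\le W+kNW$. Changing every parameter by at most $\iota$ produces a state difference satisfying
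$$e_0\le\iota,\qquad e_{k+1}\le e_k+N\iota+NW(e_k+m\iota).$$
The output at time $I$ therefore changes by at most $(2NW)^{O(I)}\iota$. Covering the parameter cube gives
$$D=O\big(N^2[I\log(2NW)+\log(1/\epsilon)]\big).$$
This proves ii) when $N\le\Lambda^d$. Otherwise ii) is immediate. $\square$

**Corollary 1:** Take $L,R,\epsilon,I,\Lambda$ as in Theorem 2, and fix $\tau>0$. Let $N^*$ be the least size that suffices for every $f\in\mathcal F_L$, with weights and initial states bounded by a sufficiently large fixed power of $\Lambda$.

i) For affine initialization and all $n,m$,
$$\frac{c(\Lambda^{d/2r}+\epsilon^{-d/r})}{\log\Lambda}\le N^*=O(\Lambda^{d/2r}+\epsilon^{-d/r-\tau}).$$

ii) For free initialization, if $m=1$ or $L^I\ge\epsilon^{-m/(2n+m)}$, then
$$\frac{c\Lambda^{d/2r}}{\log\Lambda}\le N^*=O(\epsilon^{-\tau}\Lambda^{d/2r}).$$

In particular, for fixed $\epsilon$, all $n,m$, and either initialization, $N^*$ equals $L^{dI/2r}$ to within a factor $O(I)$.

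*Proof:* Combine the two theorems, using $G=O(L^I)$. In case (b) of (5), the condition on $L^I$ is equivalent to $\epsilon^{-\gamma}\le\Lambda^{d/2}$. $\square$

Theorem 1 permits $I=\infty$ when the gain is finite, for example when $L<1$. Without a hypothesis of this kind, even unrestricted weights do not suffice.

**Corollary 2:** For $L,R,\epsilon$ as in Theorem 2, there is a single $f\in\mathcal F_L$ such that, for all large $I$, every DRNN tracking it on the horizon $I$ has
$$N\ge cI^{-2/3}L^{dI/6r},$$
whatever its weights and initialization. No DRNN tracks this system for all time.

*Proof:* In (14), reserve disjoint intervals of length $1/(4I^2)$ in $u_1\in[1/2,1]$, one for each large $I$. The corresponding slab holds $D_I\ge cI^{-2}L^{dI/r}$ bumps of the height used for horizon $I$. The bumps have disjoint supports, so every selection from all slabs gives a member of $\mathcal F_L$. The test sequences for horizon $I$ read only their own slab.

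The Karpinski–Macintyre bound [19], in the form of [20, Theorem 8.14], concerns a test with $p$ real parameters computed in $t$ arithmetic, comparison, and exponential operations. If $q\ge1$ of these are exponentials, the VC dimension is $O(p^2q^2+pq[t+\log(pq)])$.

For the test $y_1(I)>3\epsilon/2$, we have $p=O(N^2)$, $q=O(NI)$, and $t=O(N^2I)$. Its VC dimension is thus $O(N^6I^2)$. For each $I$, choose a pattern in its slab that no network with $N^6I^2<c'D_I$ realizes. $\square$

## V. CONCLUSION

The number of neurons in the trajectory approximation theorem of [1] grows with the horizon at the exact exponential rate $(n+m)\log L/(2r)$, for polynomially bounded weights. This is half the rate given by the classical construction. The exponents in accuracy and horizon have been determined jointly for affine initialization in all dimensions, and for free initialization with a single input.

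Two questions remain. For free initialization, $m\ge2$, and a fixed horizon $I\ge n+1$, the exponent of $1/\epsilon$ has only been placed between $\max(m,d/2)/r$ and $d^2/((2n+m)r)$. For unrestricted weights, exponential growth in the horizon has been proved necessary, but its rate is known only within a factor of three.
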